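# Some Purely Excitatory Networks that can Oscillate, Compute, and Reproduce any Number of Binary Space-time Patterns

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies threshold-linear networks in which every connection is excitatory, a few connections learn, and the rest are fixed. Grossberg [1] compared two learning laws for such networks. Under the law (\*) a synaptic strength decays at a constant rate. Under the law (\*\*) it decays only while the presynaptic cell is signalling. He pointed out that gated decay and lateral inhibition are dual ways of protecting a memory. He also argued that a network with several patterns to perform needs inhibition to switch them off ([1], Sections 4, 9, and 11).

We show that the duality goes much further, and determine exactly which laws allow inhibition to be dispensed with. We consider all smooth laws under which a single synaptic strength relaxes to a positive value when the activities are held constant and positive (Section 2). The results are the following.

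a) Every such law is either monotone or universal. Under a monotone law, such as (\*), an excitatory network has no asymptotically stable rhythm, and raising an input never lowers a response.

b) Under every other law, including (\*\*), the instar law, and Oja's law, some excitatory network with constant inputs and **one** plastic synapse has an exponentially stable periodic solution.

c) Under each of these laws, excitatory networks with **two** plastic synapses imitate any differential equation with finitely many lags and Lipschitz inputs. The error in the equation is as small as desired for as long as the solution stays in a prescribed bounded set.

d) Under (\*\*), any machine with $k$ stacks is simulated in real time, forever, by an excitatory network with $2k+3$ plastic synapses and bounded variables. This holds for an open set of initial states and for imprecise inputs, but some parameters must be tuned exactly.

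e) Hence a single finite excitatory network can learn any number of binary space-time patterns of any length on a given grid, each in one trial, and reproduce each on demand without error. The number of synapses in the avalanches of [1] grows with the material to be stored.

f) For one excitatory network of type (\*\*) with seven plastic synapses, it is undecidable whether a given finite input word leads to a bounded solution. The global analysis of [1] therefore has no effective extension to all anatomies, even without inhibition.

The networks are designed for their tasks, and their rates are chosen freely.

The obstruction in (a) is the classical one for cooperative systems ([2], [3]). Smale's construction [4], run backwards in time, puts arbitrary dynamics into a cooperative system, but on a repelling set. Excitatory networks with synaptic depression are known to oscillate ([5], [6]). There, however, the resting strength decreases with the signal, which is not so under (\*\*). The recent rhythmic networks of [7] combine an excitatory ring with global inhibition.

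The approximation theorems of [8] and [9] use weights of both signs. So do the simulations of Turing machines by discrete-time networks [10], by spiking neurons [11], and by saturated linear systems [12]. The continuous-time Hopfield networks of [13] grow with the length of the input. To our knowledge, neither the classification (a)–(c) nor universal computation by a finite excitatory network of leaky cells was known.

We borrow the coding of stacks from [10], the use of a single common inhibitor from [14], and two-phase latches from [15]. Carrying data as the difference of two signals, and regulating their mean separately, is standard in electronics.

## 2. Network equations

Write $[\eta]^+=\max(\eta,0)$. An *excitatory network* is a finite system

$$\dot x_i=-\alpha_i x_i+\sum_m p_{mi}z_{mi}S_{mi}+I_i(t),\qquad S_{mi}(t)=[x_m(t-\tau_{mi})-\Gamma_{mi}]^+, \tag{1}$$

$$\dot z_{jk}=\nu_{jk}F(S_{jk},x_k,z_{jk}). \tag{2}$$

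Here $x_i$ is the potential of a cell, $S_{jk}$ is the signal in an edge, and $z_{jk}$ is the strength of that edge. The following constraints are imposed.

(I) *Parameters.* The $\alpha_i$ and $\tau_{jk}$ are positive. The $p_{jk}$, $\Gamma_{jk}$, and $\nu_{jk}$ are nonnegative, and $\nu_{jk}>0$ only if $p_{jk}>0$. An edge is *plastic* if $\nu_{jk}>0$. Otherwise it is *fixed*, and $z_{jk}\equiv1$.

(II) *The law.* $F(S,x,z)$ is smooth on $[0,\infty)^3$. For $S,x>0$ we have $F_z<0$, and $F(S,x,\cdot)$ has a positive zero $\zeta(S,x)$. Let $Z$ be the interval of values of $\zeta$. Its closure $\bar Z$ is invariant under (2).

(III) *States and inputs.* A state consists of nonnegative continuous histories of the potentials, together with strengths in $\bar Z$ for the plastic edges. States and vectors carry the supremum norm. Inputs are nonnegative, bounded, and continuous.

The two laws of [1] are

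$$(*)\quad F=vSx-uz,\qquad\qquad (**)\quad F=S(vx-uz),$$

with $u,v>0$. For these laws, (1)–(2) are equations (1)–(3) of [1] with every inhibitory coefficient equal to zero. A fixed edge is the case $u_{jk}=v_{jk}=0$ there.

DEFINITION. The law is *monotone* if $F_S\ge0$ and $F_x\ge0$ whenever $S,x>0$ and $z\in Z$.

The law (\*) and the saturating law $Sx(1-z)-z$ are monotone. The following are not: (\*\*); the mixed law $vSx-(u+u'S)z$, however small $u'>0$ may be; the instar law $x(S-z)$ of [16]; Oja's law $x(S-xz)$ [17]; and the depression law $1-z-Sz$.

## 3. Signed potentials on unsigned networks

Three conventions shorten the constructions.

*Baselines.* Suppose that a cell is not the target of a plastic edge, and measure its potential from a large constant baseline. This subtracts constants from its input and from its outgoing thresholds. On bounded solutions we may therefore give such a cell potentials, inputs, and thresholds of either sign. Targets of plastic edges are never shifted, and below they receive only nonnegative signals. All weights remain nonnegative.

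*Linear edges.* If the threshold of a fixed edge lies below the range of its source, the edge transmits a positive multiple of the source potential, plus a constant. We absorb the constant in the input of the target and call the edge *linear*. Linear edges from unshifted cells have threshold zero.

*Speed.* Multiplying all $\alpha,p,\nu,I$ by $\Lambda$ and dividing all lags by $\Lambda$ gives an excitatory network that runs $\Lambda$ times as fast.

## 4. Monotone laws and universal laws

Consider an equation

$$\dot X(t)=f\big(X(t-\sigma_1),\dots,X(t-\sigma_j),I(t)\big),\qquad 0=\sigma_1<\dots<\sigma_j, \tag{3}$$

where $X$ and $I$ are vectors and $f$ is continuous. Fix $L,\varepsilon>0$. Take a network with marked cells, whose potentials, measured from baselines, are called $X$. Deliver a positive multiple of each component of $I$ to one cell, all other inputs being constant.

We say that the network *imitates* (3) if the following holds. Let the history $X_0$ and the input $I$ have Lipschitz constant at most $L$, with $|X_0|<L$ and $0\le I\le L$. Then there is a state with marked history $X_0$, depending only on $X_0$ and $I(0)$, such that every solution starting near this state satisfies

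$$\dot X(t)=f\big(X(t-\sigma_1),\dots,X(t-\sigma_j),I(t)\big)+e(t),\qquad |e(t)|\le\varepsilon, \tag{4}$$

for as long as $|X|\le L$.

THEOREM 1. *For a law satisfying* (II), *the following are equivalent.*

A) *The law is not monotone.*

B) *Some excitatory network with constant inputs has a nonconstant, orbitally asymptotically stable periodic solution.*

C) *For every equation* (3) *and all $L,\varepsilon>0$, some excitatory network imitates* (3).

*When these hold, the network in* (B) *can be chosen with one plastic edge and an exponentially stable orbit, and the network in* (C) *with two plastic edges.*

Suppose first that the law is monotone. Then the right side of each equation is nondecreasing in the other variables, in the lagged variables, and in the inputs. By the comparison principle ([3], Chapter 5), ordered states and ordered inputs give ordered solutions.

Let $\psi$ be an orbitally asymptotically stable solution of period $T$. Start a solution from the componentwise maximum of the states of $\psi(\cdot+s)$, $|s|\le\delta$, with $\delta$ small. Along a subsequence of the times $nT$, its state converges to that of a translate $\psi(\cdot+r)$. Hence $\psi(t+r)\ge\psi(t+s)$ for all $t\ge0$ and $|s|\le\delta$. The two sides have the same mean, so they are equal, and $\psi$ is constant. Thus (B) fails.

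Next take $\dot X=1-X-I$, with $X_0=1$, $L=2$, and $\varepsilon=1/10$. By (4), the input $I=0$ keeps $X\ge0.9$, whereas the larger input $I=\min(t,1)$ gives $\limsup X\le0.1$. This contradicts the comparison principle, so (C) fails.

The converse implications occupy Sections 5–7. We first construct networks with zero lags, and then restore the lags. Two perturbation lemmas are needed.

Call a periodic solution *regular* if a potential has nonzero derivative whenever it equals one of its outgoing thresholds. Nearby solutions then cross the thresholds transversally at nearby instants. By dominated convergence, these solutions, and the integrals of their signals, are $C^1$ functions of the initial values and parameters. The derivatives solve the variational equation, in which the derivative of $[\cdot]^+$ is an indicator function. They depend continuously on any forcing terms in the uniform norm. In particular, regular linearly stable periodic solutions persist under small perturbations.

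LEMMA 1. *Let an autonomous network with zero lags depend on a constant input $y$. Suppose that at $y=0$ it has a nonconstant, regular, linearly stable periodic solution. Give every edge the lag $\tau$. For small $\tau$ and $|y|$, a return map $P_{\tau,y}$ is a contraction, with constant $1/2$, of a fixed ball in a cross-section. The resulting periodic solution is exponentially stable with asymptotic phase. Its fixed point, its period, and the means of its signals converge as $\tau\to0$, in $C^1$ as functions of $y$.*

*Proof:* Choose the origin of time so that no threshold is attained at $t=0$. Take histories on $[-1,0]$, and let the section be a hyperplane in the current values, transverse to the orbit. Let $P_{\tau,y}$ be the return after $j$ circuits. Since $P_{0,0}$ depends only on the current values, linear stability gives $\|DP_{0,0}\|\le1/4$ on a small ball if $j$ is large. We also make the return time exceed 2, so that the returned history is differentiable with respect to it.

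The initial history acts only for a time $\tau$, during which no threshold is attained. For $t\ge0$, the solutions and the variational solutions are uniformly Lipschitz. As $\tau\to0$, the solutions therefore converge uniformly, and so do their derivatives on $t\ge\tau$. The indicator functions converge in $L^1$. Gronwall's inequality now gives $P_{\tau,y}\to P_{0,y}$ in $C^1$, jointly in the state and $y$.

The contraction principle yields the fixed point and its dependence on $y$. By uniqueness, the orbit closes after one circuit. Successive return times converge geometrically, which gives the asymptotic phase. ∎

The second lemma is a form of the classical averaging principle.

LEMMA 2. *Consider the map $(s,\xi)\mapsto(s+\eta H(s,\xi,\eta),\,G(s,\xi,\eta))$, where $s$ is scalar, $\xi$ is finite-dimensional, and $H,G$ are $C^1$. Suppose that $G(s,\xi(s),0)=\xi(s)$ along a $C^1$ curve on which $G_\xi$ has spectral radius less than 1. Put $h(s)=H(s,\xi(s),0)$. If $h(s_0)=0$ and $h'(s_0)<0$, then for small $\eta>0$ the map has a linearly stable fixed point, which tends to $(s_0,\xi(s_0))$ as $\eta\to0$.*

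*Proof:* We have $h'=H_s+H_\xi(1-G_\xi)^{-1}G_s$. The implicit function theorem therefore solves $H=0$, $G=\xi$. At this fixed point, all eigenvalues but one are near those of $G_\xi$. The remaining one is near 1 and satisfies

$$\mu=1+\eta\{H_s+H_\xi(\mu-G_\xi)^{-1}G_s\}=1+\eta\{h'(s_0)+o(1)\}.$$

Hence $|\mu|<1$. ∎

## 5. Extinction in place of inhibition

Under (\*\*), a signal that finds its target cell quiet weakens the synapse. This is the extinction described in [1]. A later signal then meets a weaker synapse, and a cell that listens only to the later signal has in effect been inhibited. A rhythm is needed to schedule these events and to restore the synapse. In this section we take the rhythm as given.

The *carrier* consists of the four functions $\cos(t-k\pi/2)$, $k=0,1,2,3$. Every sinusoid of period $2\pi$ and mean zero is a nonnegative combination of them. Thus a cell that receives the carrier through linear edges can be given any periodic potential of the form $A\cos(t-\varphi)+A'$.

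DEFINITION. An *inverter* is an excitatory network with zero lags and one plastic edge. It receives the carrier and a scalar $y$ through linear edges, and emits a signal $o=[d]^+$ from a cell $d$. For $y=0$ it must have a regular, linearly stable, $2\pi$-periodic solution. The mean $\Phi(y)$ of $o$, along the continuation of this solution to small constant $y$, must satisfy

$$\Phi'(0)<0. \tag{5}$$

LEMMA 3. *Every nonmonotone law has an inverter.*

*Proof:* Let $F_S<0$ or $F_x<0$ at $(S_1,x_1,z_0)$, where $z_0=\zeta(S_0,x_0)$. Put $\iota=1$ in the first case and $\iota=0$ otherwise.

Choose a smooth $2\pi$-periodic pair $(S^*,x^*)$ with values on the segment from $(S_0,x_0)$ to $(S_1,x_1)$. Let it equal $(S_1,x_1)$ for $|t|\le\ell$, and $(S_0,x_0)$ for $2\ell\le|t|\le\pi$. Since $F_z<0$, for small $\ell$ the equation

$$\dot z=F(S^*,x^*,z) \tag{6}$$

has a linearly stable periodic solution $z^*$ uniformly near $z_0$. Fix $\ell<1/2$ so small that $\iota F_S+(1-\iota)F_x<0$ along this solution for $|t|\le\ell$.

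The bumps $[\cos(t-\varphi)-\gamma]^+$, once normalized, form an approximate identity as $\gamma\uparrow1$. Hence $S^*$ and $x^*$ are uniform limits of finite nonnegative combinations $\tilde S$ and $\tilde x$ of bumps. Each bump is the signal of one cell driven by the carrier. Add a cell whose periodic potential, for constant $y$, is

$$g=y+\delta(\cos t-\cos\ell),\qquad\delta>0.$$

Join two further cells $a$ and $b$ by the plastic edge:

$$\begin{aligned}\dot a&=\beta(-a+\tilde S+\iota[g]^+),\\ \dot b&=\beta(-b+\tilde x+(1-\iota)[g]^+)+[a]^+z,\\ \dot z&=F([a]^+,b,z).\end{aligned}\tag{7}$$

Put $y=0$, and let $\beta\to\infty$, $\delta\to0$, and $(\tilde S,\tilde x)\to(S^*,x^*)$. The periodic potential $a$ tends to $S^*>0$. For bounded $z$ we have $b-x^*=O(e^{-\beta t})+o(1)$, and the derivatives of $b$ with respect to the initial values of $(b,z)$ are $O(e^{-\beta t}+\beta^{-1})$. The period map of $(b,z)$ therefore converges in $C^1$ to a map whose first component is constant and whose second is the period map of (6). It follows that (7) has a linearly stable periodic solution tending to $(S^*,x^*,z^*)$.

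Differentiate this solution with respect to $y$ at $y=0$. If $\chi$ is the indicator of $|t|<\ell$ modulo $2\pi$, then

$$\begin{aligned}\dot a_y&=\beta(-a_y+\iota\chi),\\ \dot b_y&=\beta(-b_y+(1-\iota)\chi)+za_y+az_y,\\ \dot z_y&=F_zz_y+F_Sa_y+F_xb_y.\end{aligned}$$

Since $F_z$ is negative and bounded away from zero, and $b_y=O(1+\|z_y\|/\beta)$, these periodic functions stay bounded. Thus $a_y\to\iota\chi$ and $b_y\to(1-\iota)\chi$ in $L^1$, and $z_y$ tends uniformly to the periodic solution of

$$\dot\xi=F_z\xi+\{\iota F_S+(1-\iota)F_x\}\chi .$$

This solution is strictly negative. On $[1,2\pi-1]$, the contributions of $\chi$ and $a_y$ to $b_y$ are exponentially small in $\beta$. Consequently

$$\beta b_y\to S^*\xi<0\quad\text{uniformly on }[1,2\pi-1]. \tag{8}$$

Let $\hat b$ be the periodic solution of $\dot{\hat b}=\beta(b-\hat b)$. By (8), $\hat b_y<0$ on $[3/2,2\pi-3/2]$ once we are far enough along the limit. Fix the parameters there. A cell with decay rate $\beta$, driven by $b$ and the carrier, can be given the periodic potential

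$$d=\hat b+K(\cos(t-\pi)-\cos1).$$

For large $K$ it has exactly two zeros in each period. They are simple and lie near $\pi\pm1$. The solution is regular, and

$$\Phi'(0)=\frac1{2\pi}\int_{\{d>0\}}\hat b_y\,dt<0 .$$

Finally, $F=0$ at the extrema of the periodic function $z$, so its values lie in $Z$. ∎

## 6. A pacemaker with one plastic synapse

A ring of excitatory cells can carry a rotating wave, but its mean level is then unstable. We use the wave to drive an inverter, and the inverter to stabilize the mean.

LEMMA 4. *If an inverter exists, then some excitatory network with constant inputs and one plastic edge has an exponentially stable periodic solution. Its period can be made arbitrarily close to $2\pi$, and four of its potentials arbitrarily close to the carrier in $C^1$ over one period. If these potentials drive a second copy of the inverter, then the conclusions of Lemma 1, and the inequality* (5), *hold for the combined network.*

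*Proof:* Begin with zero lags. Let $m\ge8$ be a multiple of 4, put $\theta=2\pi/m$, and form the linear ring

$$\dot x_j=-x_j\cot\theta+\frac{x_{j-1}}{\sin\theta}+U(t),\qquad j\in\mathbb Z/m. \tag{9}$$

The mean $D=m^{-1}\sum x_j$ and the amplitude $\omega=re^{i\varphi}=(2/m)\sum x_je^{ij\theta}$ satisfy

$$\dot D=\lambda D+U,\qquad\dot\omega=i\omega,\qquad\lambda=\tan(\pi/m).$$

The Fourier modes with $k\ne0,\pm1$ have growth rates $(\cos k\theta-\cos\theta)/\sin\theta<0$. When these modes vanish, $x_j=D+r\cos(t-j\theta)$ for a suitable origin of time.

Use $x_0,x_{m/4},x_{m/2},x_{3m/4}$ as the carrier of an inverter. Give it the input $y=\Delta=D/\epsilon$, and feed back

$$U=\epsilon\lambda\kappa\,(o-\Phi(0)),\qquad\kappa=2/|\Phi'(0)|.$$

All these weights are positive, and

$$\dot\Delta=\lambda\{\Delta+\kappa(o-\Phi(0))\}. \tag{10}$$

The inverter receives $r\cos(t-k\pi/2)+\epsilon\Delta$ in place of the carrier. Together with (10) it forms a periodically forced system. This system is defined also for $\epsilon=0$, and involves $m$ only through $\lambda$.

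Take $\epsilon=0$ and $r=1$, and apply Lemma 2 to the period map, with $s=\Delta$ and small parameter $\lambda$. Here

$$h(\Delta)=2\pi\{\Delta+\kappa(\Phi(\Delta)-\Phi(0))\},\qquad h(0)=0,\qquad h'(0)=-2\pi .$$

So for large $m$ there is a regular, linearly stable periodic solution. Fix $m$. The solution persists, as a $C^1$ function of $(\epsilon,r)$, near $(0,1)$. For $\epsilon>0$ we have obtained a family of periodic solutions of the network, indexed by $r$.

To select one amplitude, reduce the decay rates of the ring by $\eta$. Add an edge that delivers $\eta c\,[x_{m/2}-\tfrac12]^+$ to cell 0. Then

$$\dot r=\eta\Big\{r+\frac{2c}{m}\cos\varphi\,[x_{m/2}-\tfrac12]^+\Big\}.$$

Apply Lemma 2 again, now to the return map of the section $\varphi=0$, with $s=r$. At $\eta=0$ the remaining variables are linearly stable, because the higher modes decay independently and the forced system is stable. Along the family, $x_{m/2}=-r\cos\varphi+\epsilon\Delta$. As $\epsilon\to0$, the function $h$ therefore converges in $C^1$ to

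$$h_0(r)=r\Big\{2\pi-\frac{2c}{m}M(r)\Big\},\qquad M(r)=\int_0^{2\pi}\cos\varphi\,\Big[\cos\varphi-\frac1{2r}\Big]^+d\varphi .$$

Both $M(1)$ and $M'(1)$ are positive. The choice $c=\pi m/M(1)$ gives $h_0(1)=0$ and $h_0'(1)<0$. Fix $\epsilon$ so small that $h$ has a zero near 1 with negative derivative, and then take $\eta>0$ small. The resulting periodic solution is regular and linearly stable.

Its ring potentials are uniformly close to $\cos(t-j\theta)$, and by (9) their derivatives are close too. A second inverter driven by them therefore keeps its stable regular solution and the inequality (5). It does not act back on the ring, so the combined solution is linearly stable. Lemma 1 supplies positive lags. ∎

This proves that (A) implies (B). We call the network of Lemma 4, without the second inverter, the *pacemaker*.

## 7. Removing all inhibition

LEMMA 5. *Let the law be nonmonotone, and let $L,\varepsilon>0$. There are $\varepsilon_0>0$ and an excitatory network with two plastic edges and an output cell $R$, with the following property. Suppose that $|Y|\le L$ and $Y$ has Lipschitz constant at most $L$ on $[0,T)$, where $T\le\infty$. Let the network receive, through a linear edge, a signal within $\varepsilon_0$ of $Y$. If it starts within $\varepsilon_0$ of a state determined by $Y(0)$, then*

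$$|R(t)+Y(t)|\le\varepsilon,\qquad0\le t<T .$$

*The number of cells depends only on the law.*

*Proof:* Run the combined network of Lemma 4 at speed $\Lambda$, with $y$ equal to $\delta$ times the incoming signal. Add the cell

$$\dot R=\rho\Big\{-R+\frac{o(t-1/\Lambda)-\Phi(0)}{\delta|\Phi'(0)|}\Big\}.$$

Choose $\delta$ so small that Lemma 1 applies for $|y|\le\delta(L+1)$, and that

$$\Big|\frac{\Phi(\delta Y)-\Phi(0)}{\delta|\Phi'(0)|}+Y\Big|\le\frac\varepsilon4\qquad\text{for }|Y|\le L .$$

Put $\rho=4L/\varepsilon$ and $\varepsilon_0=1/\Lambda$. The starting state is the fixed point of the return map for $y=\delta Y(0)$, with $R=-Y(0)$.

A return lasts a time $O(1/\Lambda)$. During it, both $y$ and the fixed point belonging to $y$ change by $O(1/\Lambda)$. On the time scale of Lemma 1, the state therefore returns to within $O(1/\Lambda)$ of its image under the map with $y$ frozen. That map contracts by $1/2$. By induction, the distance to the current fixed point remains $O(1/\Lambda)$.

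The mean of $o$ over each return is consequently $\Phi(\delta Y)+O(1/\Lambda)$. Now $R$ is obtained by integrating its input against the kernel $\rho e^{-\rho t}$. Replacing $o$ by $\Phi(\delta Y)$ in this integral changes it by $O(1/\Lambda)$, uniformly in time. The same kernel reproduces $-Y$ to within $L/\rho$. Hence $|R+Y|\le\varepsilon/2+O(1/\Lambda)$, and it suffices to take $\Lambda$ large. ∎

*Proof that* (A) *implies* (C): We may suppose $\varepsilon\le1$. Let $W(t)$ be the vector of arguments of $f$ in (3).

By the Stone–Weierstrass theorem, the functions $e^{a\cdot W}$ with $a\ge0$ span a dense subspace of the continuous functions on a box. Each is a uniform limit of piecewise linear functions of $a\cdot W$. Hence there are vectors $a_l\ge0$ and real numbers $b_l,c_{il}$ such that

$$\Big|f_i(W)+X_i-\sum_lc_{il}[a_l\cdot W+b_l]^+\Big|\le\frac\varepsilon4 \tag{11}$$

on the relevant box. Take $K\ge\max|c_{il}|$ and $\tau=1/\rho$, with $\rho$ large. Introduce cells $V$, $H_l$, $Y$, $X_i$ satisfying

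$$\begin{aligned}\dot V&=\rho(-V+W),\\ \dot H_l&=\rho(-H_l+a_l\cdot V(t-\tau)+b_l),\\ \dot Y&=\rho\Big(-Y+\sum_l[H_l(t-\tau)]^+\Big),\\ \dot X_i&=-X_i+\sum_l(c_{il}+K)[H_l(t-\tau)]^++KR(t-\tau).\end{aligned}\tag{12}$$

In the first line, the components $X(t)$ of $W$ are replaced by $X(t-\tau)$. The cell $R$ is supplied by Lemma 5, with input $Y(t-\tau)$. Every weight is nonnegative. Give $V,H,Y$ the constant histories determined by $W(0)$.

As long as $|X|\le L$ and $|e|\le1$, the function $W$ has Lipschitz constant at most $\max(L,\sup|f|+1)$. The cells $V,H,Y$ then follow their inputs to within $O(1/\rho)$, with bounds and Lipschitz constants independent of $\rho$. Use these constants in Lemma 5. By (11) and (12),

$$|e|\le\varepsilon/4+O(1/\rho)+K\sup|R+Y|,$$

and this can be made less than $\varepsilon/2$.

A small change of the initial state leaves $W$ uniformly close to a function with the same Lipschitz bound. The same is then true of $V,H,Y$, and Lemma 5 allows for such an error. Thus $|e|$ never reaches $\varepsilon$ while $|X|\le L$. This completes the proof of Theorem 1. ∎

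*Remark:* The proof uses only past values of the inputs. The inputs may therefore be lagged potentials of other cells, even of cells driven by $X$, for as long as they obey the stated bounds.

The networks (\*) and (\*\*) of [1], with arbitrary inhibition, have the form (3). So Theorem 1 applies to them, including any circuits that switch avalanches off. For the usual additive networks, the cost is independent of the size of the network.

COROLLARY 1. *Let the law be nonmonotone, and let the $c_{mi}$ have arbitrary signs. Then the network*

$$\dot x_i=-\alpha_ix_i+\sum_{m=1}^nc_{mi}[x_m(t-\tau_m)-\Gamma_m]^++I_i,\qquad\alpha_i,\tau_m>0,$$

*is imitated, for any $L$ and $\varepsilon$, by an excitatory network with $n+n_0$ cells, where $n_0$ depends only on the law.*

*Proof:* In the last two lines of (12), use the $n$ given signals in place of the $[H_l]^+$, and keep the given decay rates and inputs. ∎

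## 8. Unlimited memory in a finite network of type (\*\*)

Imitation with a fixed error does not suffice to store unboundedly many symbols in bounded variables. To do that we use a second property of (\*\*), the one behind the outstar theorem of [1]. For a given presynaptic signal, the equations for a synapse and its target cell are linear. Differences between identical cells then obey exact equations, whatever errors affect both cells alike.

A *stack machine* has finitely many internal states and $k$ stacks over a finite alphabet. The stacks are initially empty. At step $n=1,2,\dots$, the machine reads an input letter and the top of each stack. It then changes state, emits an output letter, and pushes, pops, or leaves alone each stack. It recognizes an empty stack and does not pop it. Input and output letters are written as vectors of zeros and ones, that is, as binary spatial patterns.

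THEOREM 2. *For every stack machine with $k$ stacks there exist an excitatory network of type* (\*\*) *with $2k+3$ plastic edges, an integer $N\ge4$, and a nonempty open set $\mathcal U$ of states, with the following property.*

*Let $a_1,a_2,\dots$ be any input letters. Let $I(t)$ have components in $[0,2]$ and Lipschitz constant at most 1, and let $|I(t)-a_n|\le1/4$ for $|t-nN|\le1$. Then for every solution starting in $\mathcal U$:*

A) *all variables are bounded for $t\ge0$, independently of the input;*

B) *for $nN+1\le t\le(n+1)N-1$, the potentials of the output cells, measured from their baselines, are within $1/4$ of the $n$th output letter.*

By rescaling strengths and rates we may take $u=v=1$. We describe the parts of the network, prove one lemma about the stacks and one about their control, and then combine the two.

*The clock.* Take a pacemaker and rescale its period to 1. Two of its ring potentials trace a simple closed curve, so every continuous function of the phase is a continuous function of these two potentials. Put a threshold just below the maximum of one potential. With a suitable origin of time, this gives a nonzero signal $S\le1$ with compact support in $(0,\ell)$ modulo 1, where $\ell=0.01$.

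Suppose the clock starts within $\varepsilon_0$ of its periodic state. After a time shift of size $O(\varepsilon_0)$, it then differs from the periodic solution by $O(\varepsilon_0\mu^t)$, for some fixed $\mu\in(e^{-1},1)$. We measure time after this shift. For small $\varepsilon_0$, the signal $S$ is still supported in $(0,\ell)$ modulo 1.

*Pairs.* The data are carried by pairs of cells $y^\pm$ with decay rate $\beta=20$. Write $y=y^+-y^-$ for the difference and $\bar y$ for the mean. A term $cy(t-\tau)$, with $c$ of either sign, can be added to the difference equation of another pair. To do so, use two linear edges of weight $|c|$, uncrossed if $c>0$ and crossed if $c<0$.

*Registers.* Each stack has a pair $b^\pm$, which receives $S$ through two plastic edges of strengths $w^\pm$. The differences satisfy

$$\dot b=-\beta b+\sigma,\qquad\sigma=Sw+J,\qquad\dot w=S(b-w), \tag{13}$$

where $J$ is the difference of the other incoming signals. When $J=0$, the norm $\max(|b|,\frac34|w|)$ decreases at a relative rate of at least $S/4$. So the period matrix $A$ of (13), for the periodic clock, satisfies $\|A\|<1$ in this norm. Put $e_1=(1,0)$. The second component of $Ae_1$ is positive, so $e_1$ and $Ae_1$ are independent.

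There is also a *reference pair*. Its positive member receives $S$ through a fixed edge, so that $\sigma=S$ for this pair.

*Switches.* Put $\nabla y(t)=y(t)-e^{-\beta\ell}y(t-\ell)$. Each register, and the reference pair, drives two relay pairs $r_1,r_2$. These drive *switch pairs* $s$:

$$\begin{aligned}\dot r_i+\beta r_i&=\nabla b(t-\tfrac14),\\ \dot s+\beta s&=\nabla r_1(t-\tfrac14)-e^{-\beta\ell}\,\nabla r_2(t-\tfrac14-\ell).\end{aligned}$$

Each link has one positive and one negative term, so no two edges join the same two cells. The operator $(d/dt+\beta)^{-1}\nabla$ is convolution with $E(t)=e^{-\beta t}\mathbf 1_{[0,\ell]}(t)$. Therefore

$$s(t)=(E*E*E*\sigma)(t-\tfrac12)+O(\varepsilon_0\mu^t). \tag{14}$$

Here $\varepsilon_0$ bounds the distance from a nominal initial state. In that state, the clock and the differences driven by the reference pair are periodic, and the differences in and driven by the registers vanish. The point of (14) is that a pulse leaves no exponential tail in $s$.

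The edges leaving a switch have threshold zero. They transmit the difference

$$s^\circ=[s^+]^+-[s^-]^+ .$$

Always $|s^\circ|\le|s|$. If $\bar s>|s|/2$, then $s^\circ=s$, and the switch is *open*. If $\bar s<-|s|/2$, then $s^\circ=0$, and it is *closed*.

*Operations.* Number the stack letters $1,\dots,q$, and put $B=4(q+1)$. Code the empty stack by 0. Pushing $a$ is the map $b\mapsto a+b/B$, and popping $a$ is $b\mapsto B(b-a)$. With the identity, these are finitely many maps $b\mapsto\lambda b+c$.

Give each operation on each stack three switches. Two of them, $s_1$ and $s_2$, are driven by the register, and $s_3$ is driven by the reference pair. Together they contribute

$$c_1s_1^\circ(t-N+2.2)+c_2s_2^\circ(t-N+1.2)+c_3s_3^\circ(t-N+1.2) \tag{15}$$

to $J$. Step $n$ occupies the interval $[nN,(n+1)N]$, and step 0 performs the identity. We want the switches to obey the following schedule, with time measured from the start of the step.

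(S) *The switches of the selected operations are open on $[0.5,0.6]$ and closed outside $(0.3,0.8)$. All other switches are closed throughout.*

LEMMA 6. *The integer $N$ and the weights in* (15) *can be chosen with the following property. Suppose that* (S) *holds and $\varepsilon_0$ is small. Then at every time $nN$, each register difference $b$ is within $1/4$ of the top letter of its stack, or of 0 if the stack is empty. All differences are bounded by a constant that does not depend on the means $\bar s$.*

*Proof:* Ignore the $O(\varepsilon_0)$ terms at first. Consider a step that begins at time 0 with register state $(b,w)$.

By (S) and (15), $J$ vanishes on $[-0.4,N-1.9]$. For $t\in(0.3,0.8)$, formula (14) involves $\sigma$ only on $[-0.23,0.3]$, where $\sigma$ is supported in $[0,\ell]$. On $(0.3,0.8)$, then, the differences $s_i$ are supported in $[0.5,0.54]$. The selected switches are open at those times. They transmit these pulses exactly, and transmit nothing else.

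For the register switches, the integral $\int e^{-\beta(1.2-t)}s^\circ(t)\,dt$ is a linear form $m_1b+m_2w$. Positivity in (13) and (14) gives $m_1>0$. For the reference switch, it is a constant $m_0>0$. These numbers do not depend on $N$.

The delayed pulses in (15) arrive while $S=0$, in the last two clock periods of the step. The state at time $N$ is therefore

$$A^N(b,w)+(m_1b+m_2w)(c_1Ae_1+c_2e_1)+c_3m_0e_1 .$$

Choose the weights so that

$$c_1Ae_1+c_2e_1=(\lambda e_1-A^Ne_1)/m_1,\qquad c_3=c/m_0 .$$

The new state is then

$$(\lambda b+c)\,e_1+w\Big\{A^N(0,1)+\frac{m_2}{m_1}(\lambda e_1-A^Ne_1)\Big\}.$$

Its second component is at most $C\|A\|^N|w|$ in modulus, with $C$ independent of $N$. Fix $N\ge4$ so that $C\|A\|^N$ and $\mu^N$ are both at most $1/(4B)$.

Now restore the error in the clock and the error in (14). Since $|s^\circ|\le|s|$, the latter contributes only $O(\varepsilon_0\mu^t)$ even while a switch is opening or closing. Let $(b_n,w_n)$ be the state at time $nN$. While $|b_n|\le q+1$ and $|w_n|\le1$, we obtain

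$$\begin{aligned}|w_{n+1}|&\le(4B)^{-1}|w_n|+C_1\varepsilon_0(4B)^{-n},\\ |b_{n+1}-\lambda b_n-c|&\le C_1|w_n|+C_1\varepsilon_0(4B)^{-n}.\end{aligned}$$

Hence both left sides are at most $C_2\varepsilon_0(2B)^{-n}$.

Let $h_n\le n$ be the height of the stack. Write $b_n$ as the code of the stack plus $B^{-h_n}d_n$. An exact operation leaves $d_n$ unchanged. Therefore

$$|d_n|\le|d_0|+\sum_{j\ge0}C_2\varepsilon_0B^{j+1}(2B)^{-j}\le\tfrac14$$

for small $\varepsilon_0$. Thus $b_n$ is the result of pushing the true contents of the stack onto a number in $[-\frac14,\frac14]$. Pushing $a$ maps $[-q-1,q+1]$ into $[a-\frac14,a+\frac14]$. This proves the first assertion and closes the induction. The bounds on the differences follow from (13)–(15). ∎

Choose $K$ larger than the bound on $|s|$ in Lemma 6, and put $M=2K$.

As long as all switch potentials satisfy $|s^\pm|\le2M$, the individual register and relay variables are bounded and uniformly Lipschitz for $t\ge0$. Indeed, each $(b^\pm,w^\pm)$ solves the stable system (13) with a bounded input, and the relays are stable linear cells driven by them. The thresholds of the linear edges are set below these bounds.

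LEMMA 7. *There is an excitatory network with two plastic edges that performs the finite control of the machine and enforces* (S), *by adding equal inputs to the two members of each switch. It does so for as long as $|s|\le K$ and $|s^\pm|\le2M$, and the registers are within $1/4$ of their top letters at the times $nN$. During this time $|\bar s|\le1.05M$.*

*Proof:* Form a finite automaton that moves once in each clock period. Its state records the state of the machine, the current output letter, the selected operations, and the period number modulo $N$. It consults the registers and the input only at the times $nN$. Code its states by vectors of zeros and ones, with the output letter among the coordinates.

Let $g_1,g_2\ge0$ be nonzero continuous periodic functions, supported modulo 1 in $[-\vartheta,0]$ and $[0.1,0.2]$ respectively. Just before time $nN$ we have $b(t)=b_ne^{-\beta(t-nN)}$. So for small $\vartheta$, each $b$ is within $1/3$ of its top letter on $[nN-\vartheta,nN]$. Consider the equations

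$$\dot X=\kappa g_1(t)\{T(Y,b,I)-X\},\qquad\dot Y=\kappa g_2(t)\{T_0(X)-Y\}. \tag{16}$$

Here $T_0$ rounds a vector within $1/4$ of a state to that state. The map $T$ gives the next state whenever $Y$ is within $1/4$ of a state and the quantities consulted are within $1/3$ of letters. These conditions define disjoint closed sets, so $T$ and $T_0$ have continuous extensions.

Take $\kappa$ large. In each period, $X$ moves close to the next state while $Y$ is held, and then $Y$ copies it while $X$ is held. An error of size $\varepsilon$ in (16) displaces either vector by at most $\varepsilon$ in a period. The rounding removes this displacement before it can accumulate.

Let $g_3$ be a periodic Lipschitz function with values in $[0,1]$, equal to 1 on $[0.4,0.6]$ and to 0 outside $[0.3,0.7]$. For each switch put $\chi=2g_3(t)\,\Theta(Y)-1$. Here $\Theta$ is continuous. It equals 1 within $1/4$ of the states that select this switch in the first period of a step, and 0 within $1/4$ of all other states. Let $m(t)$ be the mean of the inputs that the switch receives from the relays. Add a variable $U$ with

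$$\dot U=\kappa\{\beta M\chi-m(t)-U\}, \tag{17}$$

and feed it to both members of the switch with a small lag. Start with $\bar s=-M$ and with the right side of (17) equal to zero.

Along solutions, $\chi$ and $m$ have Lipschitz constants independent of $\kappa$. For large $\kappa$, a small lag, and small errors in (17), it follows that

$$\big|\dot{\bar s}+\beta\bar s-\beta M\chi\big|\le\beta M/20 .$$

Hence $|\bar s|\le1.05M$. Since $1-2e^{-0.1\beta}>0.72$, we also have $\bar s>M/2$ wherever (S) requires an open switch, and $\bar s<-M/2$ wherever it requires a closed one. As $|s|\le K=M/2$, the schedule holds.

The functions $g_i$ are continuous functions of the clock potentials, up to an error that vanishes with $\varepsilon_0$. Thus (16) and (17), taken over all switches, form one system of the form (3), with bounded solutions. Theorem 1(C) and the remark in Section 7 provide an excitatory network that imitates it to the required accuracy. ∎

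*Proof of Theorem 2:* The choices are made in the following order: the clock; $N$ and the weights in (15); $K$ and $M$; the controller; and finally $\varepsilon_0$. Complete the nominal state by taking $b^\pm=w^\pm=1$ in the registers, constant histories for the means of the relays and switches, and the automaton at the start of step 0. Let $\mathcal U$ be the open $\varepsilon_0$-ball about this state.

Suppose that $|s|=K$ or $|s^\pm|=2M$ occurs for a first time. Up to that time, Lemmas 6 and 7 apply alternately, step by step. They give $|s|<K$ and $|s^\pm|\le1.05M+K/2<2M$, a contradiction. Hence both lemmas apply for all time, which proves (A). The output coordinates of $Y$ satisfy (B).

There are two plastic edges in the controller, one in the clock, and two in each register. ∎

## 9. Recall on demand, and the limits of global analysis

A *binary space-time pattern* on a grid is a finite sequence of binary spatial patterns on it. A few extra input and output lines will carry commands and a "ready" signal.

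COROLLARY 2. *For each finite grid there is one excitatory network of type* (\*\*), *with nine plastic edges, that behaves as follows from an open set of initial states. Any number of binary space-time patterns of any lengths can be presented to it, once each, at one frame per step. Given the number $j$ in unary, it reproduces the $j$th pattern without error and at the same tempo. The latency is at most proportional to the total length stored. Presentations and demands can follow in any order, each when the network signals that it is ready, and none of them disturbs a stored pattern.*

*Proof:* Apply Theorem 2 to the following machine with three stacks. Frames and end markers are pushed onto the first stack, and the tallies of a demand onto the third. On a demand, the machine moves the first stack to the second and then moves it back. On the way back it removes one tally at the start of each pattern, and emits the frames of the pattern at which the tallies run out. ∎

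COROLLARY 3. *There is an excitatory network of type* (\*\*), *with seven plastic edges, and an open set of initial states, for which the following problem is undecidable: given a finite input word, followed by a constant input, is the solution bounded? The answer is the same for all initial states in the set.*

*Proof:* Two stacks simulate a tape. Take a two-stack machine that records its input up to the first blank and then runs a universal Turing machine on it. Let it emit 0 until that machine halts, and 1 thereafter. Let $Y$ be the output potential given by Theorem 2, and add a cell

$$\dot x=-x+2[x(t-1)-1]^++8[Y(t-1)-\tfrac12]^+,$$

with initial history in $(0,1)$.

If the machine never halts, the output coordinates in (16) are always driven toward 0. Then $Y\le1/4$ at all times, and $x$ decays. If it halts, then eventually $Y\ge3/4$, and so $\dot x\ge-x+2x(t-1)$. In that case $x$ is unbounded. ∎

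## 10. What is inhibition needed for?

The effects found here cannot be detected by linearizing (\*\*) at an equilibrium. On an active edge at equilibrium, $F_S=vx-uz=0$. So if no potential sits at a threshold, every coupling in the linearized system is nonnegative, just as for (\*). The negative effect in Lemma 3 exists only because the rhythm keeps the synapse away from equilibrium. Nor can such a rhythm start itself from rest.

PROPOSITION 1. *In an excitatory network of type* (\*\*) *with constant inputs, the solution whose potentials and plastic strengths start at zero is nondecreasing. In particular, no nonconstant periodic solution attracts all states.*

*Proof:* Here potentials are not measured from baselines. Replace $F$ by $S[vx-uz]^+$. The modified system obeys the comparison principle, and zero is its least state. Comparing the solution from zero with its own translates shows that it is nondecreasing. A strength $z_{jk}$ grows only while $uz_{jk}<vx_k$, and $x_k$ never decreases. Hence $uz_{jk}\le vx_k$ at all times, and the solution also satisfies the unmodified equations. ∎

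For (\*\*), then, the stability in Theorem 1(B) cannot be made global. Once a rhythm is running, two gated synapses can do the work of any amount of inhibition, to any fixed accuracy.

The unlimited memory of Theorem 2 is more delicate. It tolerates small errors in the initial state, in the input, and in the controller. But the members of each pair must be identical, the weights in (15) must be exact, and the registers and their clock must be free of persistent noise. In discrete time, such noise is known to reduce bounded analog networks to finite automata [18]. We do not know whether Theorem 2 holds for every nonmonotone law, since its proof uses the linearity of (13).
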